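\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30truemm]{geometry}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Optimal Depth and Width Dependence of the Bayesian Free Energy of Overparametrized Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep ReLU networks are often made far larger than their task requires. Nagayasu and Watanabe showed that, when the data come from a smaller network, the average Bayesian free energy is at most $nS+\lambda_{ReLU}\log n+C$, where $\lambda_{ReLU}$ does not depend on the depth of the learning machine. For $N$ layers of width $H$, however, their proof gives a constant $C$ of order at least $NH^2$. The bound is therefore uninformative when the parameters outnumber the samples.

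We determine this constant for the standard Gaussian prior. For bounded inputs, every data-generating network and every $n$, we lower the coefficient of $\log n$ and replace $C$ by $N\psi_r(H)+O(H+\sqrt{N/H})$. Here $r$ is the smallest width of the data-generating network and $\psi_r(H)$ is an explicit function of order $1/H$. Lower bounds show that the rate $\psi_r(H)$ is exact at every width and that the term of order $H$ is necessary. If $H=o(n)$, a nonconstant network is learned if and only if $N=o(nH)$. For unbounded inputs with light tails, we also remove the redundant width from the coefficient of $\log n$.
\end{abstract}

\section{Introduction}

The size of network suited to a given data set is seldom known, so one usually chooses a network that is too wide and too deep. Such a learning machine is nonidentifiable and its Fisher information matrix is degenerate. Its Bayesian behavior is described by the free energy $F_n$, whose increments in the sample size $n$ give the generalization error. For realizable analytic models, singular learning theory shows that $\EE[F_n]-nS$ grows like a multiple of $\log n$, where $S$ is the entropy of the data \cite{Watanabe}.

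The ReLU function is not analytic. Nagayasu and Watanabe \cite{NW} nevertheless proved that a ReLU network which contains the data-generating network satisfies
\begin{equation}\label{eq:NW}
\EE[F_n]\le nS+\lambda_{ReLU}\log n+C .
\end{equation}
For bounded or nonnegative inputs, $2\lambda_{ReLU}$ is the number of parameters of the data-generating network. For general inputs it has a further term, proportional to the number of redundant units in the first hidden layer. Related bounds have since been obtained for convolutional networks \cite{NWcnn} and Gibbs posteriors \cite{WY}, and learning coefficients of three-layer ReLU networks have been studied in \cite{Aoyagi}.

The coefficient of $\log n$ describes a fixed machine as $n\to\infty$. At a given $n$, the cost of overparametrization is contained in $C$. The proof in \cite{NW} prescribes the sign of every parameter in the redundant layers. Under a symmetric prior, its constant is thus at least of order $NH^2$ for a deep machine with $N$ layers of width $H$.

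The closest result with an explicit dependence on size is that of Buzaglo et al.\ \cite{Buzaglo}. It concerns quantized classifiers of the same depth as the data-generating network, and its cost is linear in the total number of units. Joint limits of depth and width for the marginal likelihood have been studied for linear networks \cite{HZ} and, to first order, for shaped activations \cite{HJ}.

We prove that, under the usual Gaussian prior and for bounded inputs,
\[
\EE[F_n]\le nS+\lambda\log n+N\psi_r(H)+C\bigl(H+\sqrt{N/H}\bigr),
\]
where $\lambda<\lambda_{ReLU}$ and $C$ does not depend on $n$, $N$ or $H$. The function $\psi_r$ is explicit, and $\psi_1(H)\sim 5/(8H)$. Hence a redundant layer becomes cheaper as it becomes wider. Lower bounds show that $\lambda$, $\psi_r(H)$ and the order of the term $H$ cannot be improved. Unequal widths, unbounded inputs and unrealizable data are also covered.

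Several ingredients come from earlier work. Silencing units by negative weights and absorbing a linear layer into its neighbor are taken from \cite{NW}. The sign symmetry that decouples activation patterns, and the role of the sum of reciprocal widths, are found in Hanin and Nica \cite{HN}. Triangularization of Gaussian matrix products is classical \cite{Newman}, and the moments below appear for $r=1$ in \cite{GH}. The decrease of $\lambda$ comes from the familiar rescaling symmetry \cite{GLMW}, and the lower bound on $\lambda$ follows the method of universal coding \cite{Rissanen,CB}. Our main new step is Lemma \ref{lem:channel}. It carries a whole orthant through many random ReLU layers by an exactly affine map, with the best possible exponential rate.

Section 2 fixes the Bayesian notation, and Section 3 describes the networks and states the results. Section 4 contains the lemmas, from which the results are derived in Section 5. Sections 6 and 7 give a discussion and a conclusion.

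\section{Framework of Bayesian Learning Theory}

Let $(X_i,Y_i)$, $1\le i\le n$, be independent with law $q(\mathrm dx)q(y|x)\mathrm dy$. We assume $\EE\|X\|^2<\infty$ and write $\mathcal X$ for the support of the input distribution. For a model $p(y|x,\theta)$ and a prior $\varphi$, put
\[
F_n=-\log\int\prod_{i=1}^n p(Y_i|X_i,\theta)\,\varphi(\mathrm d\theta),\qquad S=-\EE[\log q(Y|X)] .
\]
Let $P^n_*$ be the true law of the sample. Let $P^n_\varphi$ be its law when $\theta$ is drawn from $\varphi$ and the outputs are drawn from the model. Then
\begin{equation}\label{eq:red}
\EE[F_n]-nS=\KL(P^n_*\|P^n_\varphi).
\end{equation}
The generalization error $G_n$ is the Kullback--Leibler divergence from $q$ to the predictive distribution. From $\EE[G_n]=\EE[F_{n+1}]-\EE[F_n]-S$ we obtain
\begin{equation}\label{eq:gen}
\bar G_n:=\frac1n\sum_{i=0}^{n-1}\EE[G_i]=\frac{\EE[F_n]-nS}{n}.
\end{equation}
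We shall use the data processing inequality in the form
\begin{equation}\label{eq:dp}
\KL(P\|Q)\ge P(A)\log\frac1{Q(A)}-\log 2\qquad\text{for every event }A .
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, or on the depth and hidden widths of the learning machine.

\section{Deep Neural Network}

\subsection{The learning machine and its prior}

A network with $N\ge3$ layers of widths $H_1,\dots,H_N$ and parameter $\theta=(w,b)$ is defined by $f^{(1)}=x$ and
\begin{align*}
f^{(k)}&=\sigma(w^{(k)}f^{(k-1)}+b^{(k)})\qquad(2\le k\le N-1),\\
f(\theta,x)&=\sigma_o(w^{(N)}f^{(N-1)}+b^{(N)}).
\end{align*}
Here $\sigma(t)=\max(t,0)$ acts on each coordinate, and $\sigma_o$ is either the identity or $\sigma$. The model $p(y|x,\theta)$ is normal with mean $f(\theta,x)$ and identity covariance.

A statement that is uniform in the size of the machine requires a prior for each size. We use the scaling of He et al.\ \cite{He}: all parameters are independent, with
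\[
w^{(k)}_{ij}\sim\mathcal N(0,2/H_{k-1}),\qquad b_i^{(k)}\sim\mathcal N(0,1).
\]
We put
\[
H=\max_{2\le k\le N-1}H_k,\qquad \tau=\sum_{k=2}^{N-1}\frac1{H_k}.
\]

\subsection{Realizing the data-generating network}

The data come from a network $f^*=f(\theta^*,\cdot)$ of the same form, with $N^*\ge3$ layers of widths $H_k^*$. Let $L=N-N^*\ge0$. Choose a layer $\ell$ and put $r=H^*_\ell$. We allow $2\le\ell\le N^*-1$ in general, and $1\le \ell\le N^*$ if $\mathcal X$ is bounded. Let $(\bar H_1,\dots,\bar H_N)$ be the list $(H_1^*,\dots,H^*_{N^*})$ with its $\ell$th entry repeated $L$ more times. The condition on the learning machine is
\begin{equation}\label{eq:cond}
H_1=\bar H_1,\qquad H_N=\bar H_N,\qquad H_k\ge\bar H_k\quad(2\le k\le N-1).
\end{equation}
For $\ell=N^*-1$ this is the condition of \cite{NW}.

The redundant layers will carry an $r$-dimensional signal. To express their cost, define for $h\ge r$ and $s\in\mathcal S=\{s\in\RR^r: s_a>a-r-1\ \text{for all }a\}$
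\begin{align}
M_h(s)&=2^{-h}\sum_{j=r}^h\binom hj\prod_{a=1}^r\Bigl(\frac4h\Bigr)^{s_a/2}
\frac{\Gamma((j+1-a+s_a)/2)}{\Gamma((j+1-a)/2)},\label{eq:M}\\
\psi_r(h)&=-\log\min_{s\in\mathcal S}M_h(s).\notag
\end{align}
Lemma \ref{lem:moment} shows that $\psi_r(h)>0$ and
\begin{equation}\label{eq:kappa}
\psi_r(h)=\frac{\kappa_r}h+O(h^{-2}),\qquad
\kappa_r=\frac{r(r^2-1)}{24}+\frac{r(2r+3)^2}{8(r+4)} .
\end{equation}
For example, $\kappa_1=5/8$ and $\kappa_2=55/24$.

\subsection{Main Theorem}

Put
\[
\lambda=\frac12\Bigl(H^*_{N^*}+\sum_{k=2}^{N^*}H_k^*H_{k-1}^*\Bigr),\qquad
\Psi=\sum_{k=\ell+1}^{\ell+L}\psi_r(H_k).
\]
Thus $2\lambda$ is the number of parameters of the data-generating network minus the number of its hidden units. Let $\varrho_n\ge1$ be any number with $\EE[\|X\|^2\one\{\|X\|>\varrho_n\}]\le\varrho_n^2/n$.

\begin{theorem}[Main Theorem]\label{thm:main}
Assume \eqref{eq:cond}.

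(1) For every $\theta^*$ and every $n\ge1$,
\begin{equation}\label{eq:main}
\EE[F_n]\le nS+\lambda\log n+\Psi+C(H+\sqrt\tau)+\Delta_n .
\end{equation}
If $\mathcal X$ is bounded or lies in the nonnegative orthant, then $\Delta_n=0$. In general,
\[
\Delta_n=(H_2-H_2^*)\Bigl(H_1\log H_2+\min\Bigl\{H_1\log\varrho_n,\ \frac{\bar H_3}2\log n\Bigr\}\Bigr).
\]
The constant $C$ depends only on the list $(H_k^*)$, an upper bound for $\|\theta^*\|_\infty$, and the input distribution.

(2) Let $\mathcal X$ be bounded or lie in the nonnegative orthant. Let $\Theta^*$ be a bounded Borel set of parameters of the architecture $(H_k^*)$. For every sample with inputs in $\mathcal X$, however generated,
\[
F_n\le-\log\int_{\Theta^*}\prod_{i=1}^np(Y_i|X_i,\theta')\,\mathrm d\theta'+\Psi+C(H+\sqrt\tau),
\]
where $C$ depends only on $(H_k^*)$, $\Theta^*$ and $\mathcal X$.
\end{theorem}

For general inputs, the additional term in \cite{NW} is $\frac12H_3^*(H_2-H_2^*)\log n$. With $\ell=N^*-1$ we have $\bar H_3=H_3^*$ unless $N^*=3<N$, so this term corresponds to the second entry of the minimum. The first entry can be much smaller. For Gaussian inputs one may take $\varrho_n=O(\sqrt{\log n})$, and then $\Delta_n$ grows only like $\log\log n$.

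For the lower bounds, let $\Omega$ be the interior of $\mathcal X$, and let $\theta^0$ be a parameter of the architecture $(H_k^*)$. Call $x\in\Omega$ \emph{smooth} if no hidden pre-activation of $\theta^0$ vanishes at $x$. The functional dimension $d(\theta^0)$ \cite{GLMW} is the largest rank at $\theta^0$ of $\theta'\mapsto(f(\theta',x_i))_i$ over finite sets of smooth points. Let $r(\theta^0)$ be the largest rank of $\partial f(\theta^0,x)/\partial x$ at a smooth point.

\begin{theorem}\label{thm:lower}
(1) Suppose that $f^*$ is not constant on $\mathcal X$. For every learning machine and every $n$,
\[
\EE[F_n]\ge nS+\min\Bigl\{cn,\ \sum_{k=2}^{N-1}\omega(H_k)\Bigr\}-C ,
\]
where $\omega(h)=-\log M_h(1)$, computed with $r=1$, is positive and equals $5/(8h)+O(h^{-2})$.

(2) Let $\sigma_o$ be the identity, $d=d(\theta^0)$ and $r_0=r(\theta^0)\ge1$. Let $\mu$ be the uniform distribution on a sufficiently small closed ball $\Theta_0$ around $\theta^0$. For every learning machine with hidden widths at least $r_0$,
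\[
\liminf_{n\to\infty}\Bigl\{\int(\EE[F_n]-nS)\,\mu(\mathrm d\theta^*)-\frac d2\log n\Bigr\}\ge\Psi'+cH_2-C .
\]
If all hidden widths equal $H$, we may take $\Psi'=N\psi_{r_0}(H)$. In general we may take $\Psi'=\kappa_{r_0}\tau-C\sum_{k=2}^{N-1}H_k^{-2}$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\mathcal X$ be bounded and $r=\min_kH_k^*$. Let $N\ge N^*$, and let all hidden widths equal $H\ge\max_kH_k^*$.

(1) In the setting of Theorem \ref{thm:lower}(2), suppose that $d=2\lambda$ and $r_0=r$. Let $C_{N,H}$ be the least constant such that $\EE[F_n]\le nS+\lambda\log n+C_{N,H}$ for all $n$ and all $\theta^*\in\Theta_0$. Then
\[
cH-C\ \le\ C_{N,H}-N\psi_r(H)\ \le\ C\bigl(H+\sqrt{N/H}\bigr).
\]
No such constant exists if $\lambda$ is replaced by a smaller number.

(2) Let $f^*$ be nonconstant on $\mathcal X$, and let $N$ and $H=o(n)$ vary with $n$. Then $\bar G_n\to0$ if and only if $N=o(nH)$.

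(3) Let $f^*$ be scalar-valued and nonconstant on $\mathcal X$. If $H\to\infty$, $H+\log n=o(N/H)$ and $N/H=o(n)$, then
\[
\EE[F_n]-nS=\Bigl(\frac58+o(1)\Bigr)\frac NH .
\]
\end{corollary}

Examples satisfying the hypothesis of (1) are given at the end of Section 5. To illustrate (2), take $H\asymp n^{1-\epsilon}$ and $N\asymp n^{2-2\epsilon}$ with $0<\epsilon<1$. The machine has about $n^{4-4\epsilon}$ parameters, and yet \eqref{eq:main} gives $\bar G_n=O(n^{-\epsilon})$.

\section{Lemmas}

Lemmas \ref{lem:jensen}--\ref{lem:embed} serve the upper bound, and Lemmas \ref{lem:jac} and \ref{lem:kink} the lower bounds. Put $K(\theta)=\frac12\EE\|f(\theta,X)-f^*(X)\|^2$. The first lemma is standard; compare \cite[Lemma 4.1]{NW}.

\begin{lemma}\label{lem:jensen}
If $\varphi(W)>0$, then $\EE[F_n]\le nS+n\sup_WK-\log\varphi(W)$.
\end{lemma}
\begin{proof}
Restrict the integral defining $F_n$ to $W$, apply Jensen's inequality for $\varphi(\cdot\,|W)$, and take the expectation.
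\end{proof}

We recall the Bartlett decomposition \cite{Muirhead}. A standard Gaussian $J\times p$ matrix equals $OR'$, where $O$ is uniformly distributed among the $J\times\min(J,p)$ matrices with orthonormal columns, and $R'$ is upper triangular with positive diagonal. The matrix $O$ and the entries of $R'$ are independent, with $(R'_{aa})^2\sim\chi^2_{J+1-a}$ and $R'_{ab}\sim\mathcal N(0,1)$ for $a<b$.

In a layer of width $h$, the number $J$ of active units will be binomial with parameters $(h,1/2)$. With $R=\sqrt{2/h}\,R'$ and $p\ge r$, the moments of the chi-square law turn \eqref{eq:M} into
\begin{equation}\label{eq:Mprob}
M_h(s)=\EE[Z(s)],\qquad Z(s)=\one\{J\ge r\}\prod_{a=1}^rR_{aa}^{s_a}.
\end{equation}
Write $s(\nu)=(1+\nu,\dots,r+\nu)$, which lies in $\mathcal S$ when $\nu>-r-1$.

\begin{lemma}\label{lem:moment}
With $\bar s=\sum_as_a$, uniformly on compact subsets of $\mathcal S$,
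\begin{equation}\label{eq:exp}
M_h(s)=1+\frac{\gamma(s)}h+O(h^{-2}),\qquad
\gamma(s)=\frac12\sum_{a=1}^rs_a(s_a-2a)+\frac{\bar s(\bar s-2)}8 .
\end{equation}
The minimum of $M_h$ is attained at a point $s(\nu_h)$, and $\nu_h$ converges to a number $\nu_\infty>-r-1$. Moreover $\psi_r(h)>0$, and \eqref{eq:kappa} holds.

Let $Q_h$ be the law of $(J,R)$ reweighted by $e^{\psi_r(h)}Z(s(\nu_h))$. Under $Q_h$, given $J$, the entries of $R$ are independent and $\frac h2R_{aa}^2\sim\chi^2_{J+1+\nu_h}$ for $a\le r$. The other entries keep their laws. Under $Q_h$, each $\log R_{aa}$ with $a\le r$ has mean $0$ and variance at most $C/h$.
\end{lemma}

\begin{proof}
The event $J<h/4$ has probability at most $e^{-h/8}$, and $\EE[Z(s)|J]$ is at most polynomial in $h$. So this event is negligible. On its complement, the expansion $\Gamma(x+t)/\Gamma(x)=x^t(1+t(t-1)/(2x)+O(x^{-2}))$ gives
\[
\EE[Z(s)|J]=\Bigl(\frac{2J}h\Bigr)^{\bar s/2}\Bigl(1+\frac{\sum_as_a(s_a-2a)}{4J}+O(h^{-2})\Bigr).
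\]
The first four moments of $2J/h-1$ are $0$, $1/h$, $0$ and $O(h^{-2})$. Taylor's formula yields \eqref{eq:exp}.

The function $\nu\mapsto M_h(s(\nu))$ is strictly convex and tends to infinity at both ends of $(-r-1,\infty)$. Let $\nu_h$ be its minimizer. Reweighting $\chi^2_{J+1-a}$ by the power $(a+\nu_h)/2$ gives $\chi^2_{J+1+\nu_h}$, whatever $a$ is. Hence the variables $\log R_{aa}$, $a\le r$, have the same reweighted law, and the $r$ partial derivatives of $M_h$ at $s(\nu_h)$ are equal. Their sum is zero, so all of them vanish. This proves that the means are zero. By convexity, $s(\nu_h)$ is also a global minimizer. Since $M_h(0)=\PP(J\ge r)<1$, we have $\psi_r(h)>0$.

The quadratic $\gamma(s(\nu))$ is minimized at
\[
\nu_\infty=\frac{2-r(r+1)}{2(r+4)}>-r-1,
\]
where its value is $-\kappa_r$. Convexity and \eqref{eq:exp} give $\nu_h\to\nu_\infty$, and then \eqref{eq:kappa}.

Finally, fix a small $\epsilon>0$ and put $s=s(\nu_h)$. From $x^2\le e^x+e^{-x}-2$ and \eqref{eq:exp},
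\[
\epsilon^2\,\EE_{Q_h}[(\log R_{aa})^2]\le\frac{M_h(s+\epsilon e_a)+M_h(s-\epsilon e_a)-2M_h(s)}{M_h(s)}\le\frac Ch .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:haar}
Let $O$ be uniform among the $J\times p$ matrices with orthonormal columns, where $p\le r+1$, and let $O_i$ be its rows. There are $\delta_*,C>0$, depending only on $r$, such that for $0<\delta\le\delta_*$,
\[
\PP\bigl(|O_{i1}|>\delta\|O_i\|\text{ for all }i\bigr)\ge e^{-CJ\delta}.
\]
\end{lemma}

\begin{proof}
A rotation invariant nonzero random vector $u\in\RR^p$ satisfies
\begin{equation}\label{eq:slab}
\PP(|u_1|\le\delta\|u\|)\le C_0\delta .
\end{equation}
If $C_0J\delta\le1/2$, the union bound proves the lemma.

Otherwise $J\ge1/(2C_0\delta_*)$ is large. Write $G=OR'$ with $G$ standard Gaussian. Condition on the event that $|G_{i1}|>3\delta\|G_i\|$ for all $i$, which has probability at least $(1-3C_0\delta)^J$. The rows remain independent. Their fourth moments are bounded, and their second moment matrix is $I+O(\sqrt\delta)$. If $\delta_*$ is small, Chebyshev's inequality for $G^\top G/J$ and continuity of the Cholesky factor show that $\|\sqrt J(R')^{-1}-I\|\le1/2$ with conditional probability at least $1/2$. In that case, since $(R')^{-1}$ is upper triangular,
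\[
\sqrt J\,|O_{i1}|\ge\tfrac12|G_{i1}|>\tfrac32\delta\|G_i\|\ge\delta\sqrt J\,\|O_i\| .
\]
The factor $1/2$ is at least $e^{-2C_0J\delta}$, which completes the proof.
\end{proof}

We call $\sqrt{2/H_k}\,f^{(k)}$ the \emph{normalized output} of hidden layer $k$. The pre-activation of a unit in the next layer is the inner product of this output with a standard Gaussian vector, plus a standard Gaussian bias. If this pre-activation is an affine function of a variable $z$, we call its coefficients with respect to $(z,1)$ the \emph{coefficient vector} of the unit. A unit is \emph{silent} if its output is zero for all the inputs under consideration.

\begin{lemma}\label{lem:channel}
Suppose that a hidden layer has normalized output $(z,0)$ with $z\in\RR_+^r$. Let it be followed by hidden layers of widths $h_0,\dots,h_m\ge r$. There is an event, determined by the parameters of these $m+1$ layers, of prior probability at least
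\[
\exp\Bigl(-\sum_{j=1}^m\psi_r(h_j)-C(H+\sqrt\tau)\Bigr),
\]
on which the output of the last of them is affine in $z$ on all of $\RR_+^r$. Given any parameters in this event, a unit of the following layer satisfies:
\begin{enumerate}
\item[(a)] its coefficient vector has density at least $\exp(-C(H+\sqrt\tau)-C\|\xi\|^2)$ at each $\xi\in\RR^{r+1}$;
\item[(b)] its pre-activation is negative on all of $\RR_+^r$ with probability at least $1/4$.
\end{enumerate}
The constant $C$ depends only on $r$.
\end{lemma}

\begin{proof}
We compress the orthant into a thin cone, which few hyperplanes meet, and keep the signal much larger than the biases. Put
\[
v=\Bigl(1+\sum_{a=1}^rz_a,\ z_2,\dots,z_r,\ 1\Bigr)\in\RR^{r+1}.
\]
This is an invertible linear function of $(z,1)$, and $0\le v_a\le v_1$ for all $a$. Let $\alpha$ be a large constant depending only on $r$, and define
\[
\tau_j=\sum_{i=1}^j\frac1{h_i},\qquad g_j=\alpha\bigl(1+\log(1+j)+\min\{\tau_j,\sqrt\tau\}\bigr)\quad(0\le j\le m).
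\]
Then
\begin{equation}\label{eq:g}
\sum_{j=1}^m\frac1{h_jg_j^2}\le\frac2{\alpha^2},\qquad
g_m+\sum_{j=1}^mh_j(g_j-g_{j-1})^2\le C\alpha^2(H+\sqrt\tau).
\end{equation}
The first bound follows from $\sum_jh_j^{-1}(1+\tau_j)^{-2}\le1$ and $\tau_m\le\tau$. For the second, use $1+m\le H\tau$ and $\sum_jh_j/j^2\le2H$, and note that the increments of $\min\{\tau_j,\sqrt\tau\}$ are at most $1/h_j$ and have sum at most $\sqrt\tau$.

If a layer has normalized output $Bv$, a unit of the next layer has pre-activation $u^\top Tv$. Here $u\sim\mathcal N(0,I_{r+1})$, and $T$ is the upper triangular Cholesky factor defined by
\begin{equation}\label{eq:chol}
T^\top T=B^\top B+e_{r+1}e_{r+1}^\top .
\end{equation}
We write the factor after the layer of width $h_j$ as $T_j=\diag(t_{j,1},\dots,t_{j,r+1})U_j$, where $U_j$ has unit diagonal. Note that $t_{j,r+1}\ge1$.

\emph{Step 1: the first layer.} Silence all but $r$ units by requiring their coefficient vectors to be negative. This has probability $2^{-(r+1)(h_0-r)}$. The other $r$ pre-activations, multiplied by $\sqrt{2/h_0}$, form a vector $B_0v$. The Gaussian matrix $B_0$ has density at least $e^{-CH}$ on any fixed bounded set. Require $B_0$ to lie in a small fixed neighborhood of
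\[
O_0\bigl[\diag(e^{r\alpha},\dots,e^{\alpha}),\ 0\bigr],
\]
where $O_0$ is orthogonal with first column $r^{-1/2}(1,\dots,1)^\top$. In each row of $B_0$, the first entry then exceeds the sum of the moduli of the others. Thus $B_0v>0$, and ReLU acts on it as the identity. By \eqref{eq:chol} and continuity we may also assume
\[
|\log t_{0,a}-(r+1-a)g_0|\le1\quad(a\le r+1),\qquad\|U_0-I\|\le e^{-\alpha}.
\]
This step has probability at least $e^{-CH}$. We condition on its outcome.

\emph{Step 2: an auxiliary linear recursion.} In layer $j\ge1$, declare the unit $u_i^\top T_{j-1}v$ active if $u_{i1}>0$. Let the active units act as the identity and the others as zero. Step 3 will arrange that ReLU does the same.

The number $J_j$ of active units is binomial. Up to the signs of its rows, the matrix of active vectors $u_i$ is standard Gaussian. After multiplication by $\sqrt{2/h_j}$, it has a Bartlett decomposition $O^{(j)}R_j$. If $J_j=r$, we pad $O^{(j)}$ with a zero column and $R_j$ with a zero row. As long as $J_j\ge r$, equation \eqref{eq:chol} shows that $T_j$ equals $R_jT_{j-1}$, except that
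\begin{equation}\label{eq:rho}
t_{j,r+1}^2=R_{j,r+1,r+1}^2\,t_{j-1,r+1}^2+1 .
\end{equation}
The vectors $u_i$ of different layers are independent. (If some $J_j<r$, we continue with fresh Gaussian vectors; this case is excluded below.)

Let $\mathcal G$ be the event that, for all $1\le j\le m$, we have $J_j\ge r$ and
\begin{equation}\label{eq:good}
|\log t_{j,a}-(r+1-a)g_j|\le\frac{g_j}4\quad(a\le r+1),\qquad |R_{j,ab}|\le e^{g_j/4}\quad(a<b).
\end{equation}
It depends only on the pairs $(J_j,R_j)$.

\emph{Step 3: exact linearity.} We have $U_j=(I+E_j)U_{j-1}$, where $E_j$ is strictly upper triangular and $E_{j,ab}=R_{j,ab}\,t_{j-1,b}/t_{j,a}$. On $\mathcal G$, for $a<b$, both $t_{j-1,b}/t_{j,a}$ and $t_{j,b}/t_{j,a}$ are at most $e^{-g_j/2}$. Hence
\[
|E_{j,ab}|\le e^{-g_j/4}\le(e(1+j))^{-\alpha/4}.
\]
For large $\alpha$ it follows that $\|U_j-I\|\le1/(2\sqrt{r+1})$ for all $j$. Thus $(U_jv)_1\ge v_1/2$ and $\|U_jv\|\le2\sqrt{r+1}\,v_1$. Put $\delta_j=\delta_*(1+j)^{-2}$, where we may assume $C_0\delta_*\le1/2$. For large $\alpha$, all $0\le j\le m$ and all $z\in\RR^r_+$,
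\begin{equation}\label{eq:cone}
\bigl\|((T_jv)_a)_{a\ge2}\bigr\|\le4\sqrt{r+1}\,e^{-g_j/2}(T_jv)_1\le\delta_j(T_jv)_1 .
\end{equation}
By \eqref{eq:rho}, the same holds for $R_jT_{j-1}v$ in place of $T_jv$.

An active unit has pre-activation equal to a positive multiple of $O_i^{(j)}R_jT_{j-1}v$, with $O^{(j)}_{i1}>0$. By \eqref{eq:cone}, it is positive on the whole orthant if $|O^{(j)}_{i1}|>\delta_j\|O_i^{(j)}\|$. An inactive unit is negative on the whole orthant if $|u_{i1}|>\delta_{j-1}\|u_i\|$. Given the $J_j$, the matrices $O^{(j)}$ and the inactive vectors are independent of each other and of all the $R_j$. By Lemma \ref{lem:haar} and \eqref{eq:slab}, given any pairs $(J_j,R_j)$ in $\mathcal G$, all these conditions hold with probability at least
\[
\exp\Bigl(-C\sum_{j=1}^mh_j\delta_{j-1}\Bigr)\ge e^{-CH}.
\]
When they hold, the ReLU layers coincide with the recursion of Step 2, by induction on $j$.

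On $\mathcal G$ we have $\|T_m^{-1}\|\le2$ and $\log\det T_m\le Cg_m$. The formula for the density of $T_m^\top u$ and \eqref{eq:g} give (a). Statement (b) follows from \eqref{eq:cone} and \eqref{eq:slab}.

\emph{Step 4: the probability of $\mathcal G$.} Let $Q=\bigotimes_{j=1}^mQ_{h_j}$. Let $Q'$ be the law obtained from $Q$ by multiplying $R_{j,aa}$ by $\exp((r+1-a)(g_j-g_{j-1}))$ for each $a\le r$. The divergence from the law of $e^{2t}\chi_k^2$ to that of $\chi^2_k$ is $\frac k2(e^{2t}-1-2t)$. Here $k\le Ch_j$ and $0\le t\le2r\alpha$. So \eqref{eq:g} gives
\begin{equation}\label{eq:klq}
\KL(Q'\|Q)\le C(H+\sqrt\tau).
\end{equation}

Under $Q'$ we have, for $a\le r$,
\[
\log R_{j,aa}=(r+1-a)(g_j-g_{j-1})+\zeta_{j,a}.
\]
By Lemma \ref{lem:moment}, the $\zeta_{j,a}$ are centered, independent in $j$, and have variance at most $C/h_j$. Since $J_j-r<J_j+1+\nu_{h_j}$, we can also construct variables $\zeta_{j,r+1}$, independent in $j$ and distributed as $\zeta_{j,1}$, such that $R_{j,r+1,r+1}\le e^{\zeta_{j,r+1}}$. The H\'ajek--R\'enyi inequality \cite{HR} and \eqref{eq:g} give, for each $a\le r+1$,
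\[
Q'\Bigl(\Bigl|\sum_{i\le j}\zeta_{i,a}\Bigr|>\frac{g_j}{16}\text{ for some }j\Bigr)
\le256\sum_j\frac{\operatorname{Var}\zeta_{j,a}}{g_j^2}\le\frac{C_1}{\alpha^2},
\]
where $C_1$ does not depend on $\alpha$. Outside these events, the first condition in \eqref{eq:good} holds for $a\le r$. It holds for $a=r+1$ as well, because iterating \eqref{eq:rho} gives
\[
1\le t_{j,r+1}^2\le(e^2+j)e^{g_j/4}\le e^{g_j/2}.
\]
By Chebyshev's inequality, the second condition fails with probability at most $2(r+1)^2\sum_je^{-g_j/2}$. Hence $Q'(\mathcal G)\ge3/4$ for large $\alpha$.

Put $\Lambda=\sum_j\sum_{a\le r}(a+\nu_{h_j})\log R_{j,aa}$. Under $Q'$ its mean is at most $Cg_m$ and its variance is at most $C\tau$. For a suitable $C$, the event $\mathcal G'=\mathcal G\cap\{\Lambda\le C(H+\sqrt\tau)\}$ therefore has $Q'(\mathcal G')\ge1/2$. By \eqref{eq:dp} and \eqref{eq:klq}, $Q(\mathcal G')\ge e^{-C(H+\sqrt\tau)}$. Returning to the prior,
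\[
\PP(\mathcal G')=e^{-\sum_j\psi_r(h_j)}\,\EE_Q[e^{-\Lambda}\one_{\mathcal G'}]\ge\exp\Bigl(-\sum_j\psi_r(h_j)-C(H+\sqrt\tau)\Bigr).
\]
Multiplying the bounds of Steps 1, 3 and 4 proves the lemma.
\end{proof}

\noindent{\bf Definition.} (Skeleton and channel.) If $L=0$, the \emph{skeleton} is the architecture $(H_k^*)$. If $L\ge1$, it is that architecture with the $\ell$th width repeated once. Put $\ell'=\min(\ell+1,N^*)$. For $L\ge2$, the layers $\ell'+1,\dots,\ell'+L-1$ of the learning machine form the \emph{channel}; otherwise the channel is empty. The remaining layers correspond, in order, to the layers of the skeleton. In such a layer $k$, the first $\bar H_k$ units are \emph{essential} and the others are \emph{redundant}. A nonempty channel follows a hidden layer with $r$ essential units.

\begin{lemma}\label{lem:volume}
(1) There is a ball $\Theta^*$, depending only on $(H^*_k)$ and a bound for $\|\theta^*\|_\infty$, such that for $0<\epsilon\le1$,
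\[
\Vol\{\theta'\in\Theta^*:\|f(\theta',x)-f^*(x)\|\le C\epsilon(1+\|x\|)\text{ for all }x\}\ge c\,\epsilon^{2\lambda}.
\]

(2) For every bounded Borel set $\Theta^*$, there are a bounded Borel set $\Theta$ of skeleton parameters and a Borel map $\pi:\Theta\to\Theta^*$ with the following properties. The parameters $\vartheta$ and $\pi(\vartheta)$ give the same function on $\mathcal X$, and $\Vol(\pi^{-1}\mathcal B)\ge c\Vol(\mathcal B)$ for all Borel $\mathcal B\subset\Theta^*$.
\end{lemma}

\begin{proof}
(1) Multiplying the incoming weights and bias of a hidden unit by $t>0$, and dividing its outgoing weights by $t$, preserves the function. Go through the hidden layers in order. If the incoming vector of a unit is zero, change its bias to $-1$. If its maximum norm lies in $(0,1)$, rescale it to norm one. The new parameter is bounded by $\max(1,\|\theta^*\|_\infty)$, and each hidden unit has an incoming coordinate of modulus at least one. Choose one such coordinate as the pivot of the unit.

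Perturb each of the $2\lambda$ other coordinates by at most $\epsilon$. Since $\sigma$ is $1$-Lipschitz, the function changes by at most $C\epsilon(1+\|x\|)$. Then rescale each hidden unit by a factor in $[1,2]$. Layer by layer, the factors can be recovered from the pivots, and then the perturbations from the other coordinates. So the map from perturbations and factors to parameters is injective. Its Jacobian matrix is triangular, with diagonal entries bounded away from zero. Its image therefore has volume at least $c\epsilon^{2\lambda}$.

(2) If $L=0$, take the identity map. Otherwise let $A$ range over a small open set of $r\times r$ matrices near $I$ with positive entries. Let $a\in[a_0,a_0+1]^r$, with $a_0$ large.

If $\ell<N^*$, insert the layer $z\mapsto\sigma(Az+a)$ after layer $\ell$, and replace the next parameter $(w,b)$ by $(wA^{-1},b-wA^{-1}a)$. If $\ell=N^*$, replace the last parameter $(w,b)$ by $(Aw,Ab+a)$, and append the output layer $(A^{-1},-A^{-1}a)$. The new ReLU acts as the identity, because $z$ is nonnegative or $\mathcal X$ is bounded. The parameter of the added layer ranges over a set of positive volume. For each of its values, the change in the other parameters is affine, with determinant bounded away from zero. Let $\pi$ undo this change, and apply Fubini's theorem.
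\end{proof}

\begin{lemma}\label{lem:embed}
Let $\Theta$ be a bounded Borel set of skeleton parameters. In each of the two cases below, there are an event $\mathcal E$ and a measurable skeleton parameter $\vartheta=\vartheta(\theta)$ such that
\[
\varphi(\mathcal E\cap\{\vartheta\in\mathcal B\})\ge e^{-\Psi-C(H+\sqrt\tau)-\Delta}\Vol(\mathcal B)\qquad\text{for all Borel }\mathcal B\subset\Theta,
\]
and the stated relation holds on $\mathcal E\cap\{\vartheta\in\Theta\}$.

(1) If $\mathcal X$ is bounded or nonnegative, then $\Delta=0$ and $f(\theta,\cdot)=f(\vartheta,\cdot)$ on $\mathcal X$.

(2) If $2\le\ell\le N^*-1$, $\varrho\ge1$ and $0<\eta\le1$, then
\begin{gather*}
\Delta=(H_2-H_2^*)\bigl(H_1\log(H_2\varrho)+\bar H_3\log(1/\eta)\bigr),\\
\|f(\theta,x)-f(\vartheta,x)\|\le C\eta\varrho^{-1}\|x\|\one\{\|x\|>\varrho\},
\end{gather*}
with constants independent of $\varrho$ and $\eta$.
\end{lemma}

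\begin{proof}
(1) Let $\mathcal E$ require the event of Lemma \ref{lem:channel} in the channel, and silence of all redundant units elsewhere. Reveal the layers in order. For a layer $k$ outside the channel, let $z$ be the normalized output of the preceding essential units, with $z=x$ if $k=2$. On $\mathcal E$, each pre-activation in layer $k$ is affine in $z$.

Given the earlier layers, the coefficient vectors in layer $k$ are independent Gaussians. Directly after the channel they are described by Lemma \ref{lem:channel}. For $k=2$ they have a fixed nondegenerate law, and in the other layers they are standard.

Each redundant unit is silent with conditional probability at least $c$. Directly after the channel this is Lemma \ref{lem:channel}(b). Elsewhere, a negative coefficient vector suffices if $z\ge0$, and a sufficiently negative bias suffices if $z=x$ is bounded.

Define the corresponding layer of $\vartheta$ to consist of the essential coefficient vectors, multiplied by $\sqrt{2/H_k}$ if $k<N$. By homogeneity of ReLU, the essential units then reproduce the skeleton. The conditional density of this layer of $\vartheta$ is at least $e^{-C(H+\sqrt\tau)}$ on any fixed bounded set. At most $N^*+1$ layers lie outside the channel, and the sum of $\psi_r$ over the channel is at most $\Psi$. Multiplying the conditional bounds proves (1).

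(2) Layers $2$ and $3$ now lie outside the channel. We change the requirements on these two layers only.

Call the first $\min(2H_1,H_2-H_2^*)$ redundant units of layer $2$ \emph{guards}. Require their biases to lie in $[-3,-2]$. Require their weight vectors to lie within $\beta=1/(2\sqrt{H_1}\varrho)$ of distinct members of $\{\pm e_i/\varrho\}$. For the other redundant units, require $\|w\|\le\beta/H_2$ and $b\in[-4,-3]$. Each unit meets its requirement with probability at least $c(H_2\varrho)^{-H_1}$. Put $g(x)=\sigma(\beta\|x\|-3)$. Then:
\begin{itemize}
\item every redundant unit other than a guard has output at most $g(x)/H_2$;
\item if such a unit exists, all $2H_1$ guards are present, and one of them has output at least $g(x)$;
\item the sum of all redundant outputs is at most $C\varrho^{-1}\|x\|\one\{\|x\|>\varrho\}$.
\end{itemize}

Write the weights of a unit in layer $3$ as $\sqrt{2/H_2}\,\xi_i$, with $\xi_i$ standard Gaussian. For a redundant unit, require a negative bias, $\xi_i\le-2$ on the essential units and the guards, and $\sum|\xi_i|\le2H_2$ over the remaining units. By Markov's inequality this has probability at least $c$. By the first two items, the unit is then silent on all of $\RR^{H_1}$.

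For an essential unit in layer $3$, require $|\xi_i|\le\eta$ on all redundant units of layer $2$. This has probability at least $(c\eta)^{H_2-H_2^*}$. Its other weights and its bias define $\vartheta$ as in (1). By the third item, its pre-activation is perturbed by at most $C\eta\varrho^{-1}\|x\|\one\{\|x\|>\varrho\}$.

The later layers reproduce the skeleton for every nonnegative output of the essential units of layer $3$. Their Lipschitz constant is bounded for $\vartheta\in\Theta$. This gives the error bound. The additional probabilities multiply to at least $e^{-\Delta-CH}$.
\end{proof}

For a matrix $B$ with $r$ columns, put $[B]^s=\prod_aT_{aa}^{s_a}$ if $B$ has rank $r$, where $T$ is the Cholesky factor of $B^\top B$. Otherwise put $[B]^s=0$.

\begin{lemma}\label{lem:jac}
Let all widths be at least $r$. Fix $x$ and an $H_1\times r$ matrix $V$ with orthonormal columns. Let $\nabla$ be the Jacobian at $x$ of the output pre-activation, which exists almost surely under the prior. For $s\in\mathcal S$ and every event $\mathcal F$ determined by layer $2$,
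\[
\EE_\varphi\bigl[[\nabla V]^s\one_{\mathcal F}\bigr]=C(s)\,\EE_\varphi[Z_2(s)\one_{\mathcal F}]\prod_{k=3}^{N-1}M_{H_k}(s).
\]
Here $Z_2(s)$ is the variable \eqref{eq:Mprob} for layer $2$. The factor $C(s)$ is continuous on $\mathcal S$ and otherwise depends only on $H_1$ and $H_N$.
\end{lemma}

\begin{proof}
Given the earlier layers, the pre-activation of a unit at $x$ and its derivative along $V$ form a centered Gaussian vector. The pre-activation has positive variance. Write the derivative as $u^\top T$, where $u$ is standard Gaussian and $T$ is upper triangular. In layer $2$, $T=\sqrt{2/H_1}\,I$.

Changing the signs of all incoming parameters of the unit reverses its activity and preserves $uu^\top$. Hence the activity is a fair coin independent of $uu^\top$. By the Bartlett decomposition, a hidden layer replaces $T$ by $RT$, where $(J,R)$ is independent of the earlier layers. If $J<r$, the rank drops below $r$ and never recovers.

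Diagonal entries of triangular matrices multiply, so hidden layer $k$ contributes an independent factor $Z_k(s)$. The output layer contributes $\prod_a(\chi^2_{H_N+1-a})^{s_a/2}$, whose mean is finite and continuous on $\mathcal S$ because $H_N\ge r$.
\end{proof}

\begin{lemma}\label{lem:kink}
Let $\sigma_o$ be the identity, and let $B$ be an open ball. Almost surely under the prior, if $f(\theta,\cdot)$ is affine and nonconstant on $B$, then none of the hyperplanes $w_i^{(2)}\cdot x+b_i^{(2)}=0$ meets $B$.
\end{lemma}

\begin{proof}
Condition on layer $2$, and suppose that hyperplane $i$ meets $B$. The hyperplanes are almost surely distinct, so we can fix a point of $B$ that lies on this one only. Almost surely no later pre-activation vanishes at that point. Near it,
\[
f=Aw^{(3)}f^{(2)}+\text{const},\qquad A=w^{(N)}D_{N-1}\cdots w^{(4)}D_3 ,
\]
for some diagonal $0$--$1$ matrices $D_k$, with $A=I$ if $N=3$. If $f$ is affine on $B$, then $A$ annihilates the $i$th column of $w^{(3)}$. For each of the finitely many choices of $(D_k)$, the matrix $A$ is independent of this Gaussian column. So almost surely this forces $A=0$. Then $f$ is constant near the point, and hence on $B$.
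\end{proof}

\section{Proof of Main Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(1) Apply Lemma \ref{lem:volume} with $\epsilon=n^{-1/2}$. We obtain a set $\mathcal B$ of skeleton parameters, contained in a fixed bounded set, with $\Vol(\mathcal B)\ge cn^{-\lambda}$ and
\[
\|f(\vartheta,x)-f^*(x)\|\le Cn^{-1/2}(1+\|x\|)\qquad(\vartheta\in\mathcal B,\ x\in\mathcal X).
\]
Put $W=\mathcal E\cap\{\vartheta\in\mathcal B\}$. For bounded or nonnegative inputs, take $\mathcal E$ from Lemma \ref{lem:embed}(1). Otherwise take it from Lemma \ref{lem:embed}(2), with $(\varrho,\eta)=(\varrho_n,1)$ or $(1,n^{-1/2})$, whichever gives the smaller $\Delta$. In every case $K\le C/n$ on $W$, and
\[
-\log\varphi(W)\le\lambda\log n+\Psi+C(H+\sqrt\tau)+\Delta_n .
\]
Lemma \ref{lem:jensen} gives \eqref{eq:main}.

(2) By Lemmas \ref{lem:volume}(2) and \ref{lem:embed}(1), the map $\theta\mapsto\pi(\vartheta(\theta))$ on $\mathcal E\cap\{\vartheta\in\Theta\}$ preserves the function on $\mathcal X$. It carries the prior to a measure that is at least $e^{-\Psi-C(H+\sqrt\tau)}$ times Lebesgue measure on $\Theta^*$. Integrating the likelihood proves the claim.
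\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(1) Take $r=1$. Since $M_h(2)=1$, the strict Jensen inequality gives $M_h(1)<1$. The expansion of $\omega$ follows from \eqref{eq:exp}. Put $\Psi_1=\sum_{k=2}^{N-1}\omega(H_k)$. Integrating Lemma \ref{lem:jac}, with $s=1$, along a segment gives
\begin{equation}\label{eq:contr}
\EE_\varphi\|f(\theta,x)-f(\theta,x')\|\le Ce^{-\Psi_1}\|x-x'\| .
\end{equation}

There are balls $B_1,B_2$ of positive input probability, a unit vector $e$ and $c_0>0$ such that $e\cdot(f^*(x)-f^*(x'))\ge3c_0$ for $x\in B_1$ and $x'\in B_2$. Put $n_0=\lceil n\min_iq(B_i)/2\rceil$. Let $A$ be the event that each ball contains at least $n_0$ inputs, and that the mean of $e\cdot Y$ over the first $n_0$ inputs in $B_1$ exceeds the corresponding mean for $B_2$ by at least $2c_0$.

Binomial and Gaussian tail bounds give $P_*^n(A)\ge1-Ce^{-cn}$. Under $P^n_\varphi$, the event $A$ requires either the noise or the function $f(\theta,\cdot)$ to contribute at least $c_0$. By \eqref{eq:contr} and Markov's inequality, $P^n_\varphi(A)\le e^{-cn}+Ce^{-\Psi_1}$. The claim follows from \eqref{eq:red} and \eqref{eq:dp}, because $ne^{-cn}$ is bounded.

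(2) Let $P_\mu^n=\int P_*^n\,\mu(\mathrm d\theta^*)$, and let $I_n$ be the mutual information between $\theta^*\sim\mu$ and the sample. By \eqref{eq:red},
\begin{equation}\label{eq:split}
\int(\EE[F_n]-nS)\,\mathrm d\mu=I_n+\KL(P_\mu^n\|P^n_\varphi).
\end{equation}

We first bound $I_n$. Choose smooth points $x_i$ and output coordinates $a_i$, $1\le i\le d$, such that the parameter gradients of $f_{a_i}(\theta^0,x_i)$ are linearly independent. For small balls $B_i$ around $x_i$, put $\Phi_i(\theta^*)=\EE[Y_{a_i}\one\{X\in B_i\}]$, where $Y_{a_i}$ is coordinate $a_i$ of $Y$. For $\theta^*$ near $\theta^0$ the network is affine on $B_i$. Hence $\Phi_i(\theta^*)=q(B_i)f_{a_i}(\theta^*,\bar x_i)$, where $\bar x_i=\EE[X|X\in B_i]$.

If the balls $B_i$ and $\Theta_0$ are small, $\Phi$ is thus a submersion on $\Theta_0$, and $\Phi(\theta^*)$ has a bounded density. Its differential entropy is at least $-C$. The empirical mean $\hat\Phi$ has mean squared error at most $C/n$, so the entropy of $\Phi-\hat\Phi$ is at most $C-\frac d2\log n$. Therefore
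\begin{equation}\label{eq:mi}
I_n\ge I(\Phi;\hat\Phi)\ge\frac d2\log n-C .
\end{equation}

Next, let $\mathcal A$ be the set of parameters of the learning machine whose function agrees on $\mathcal X$ with that of some $\theta^*\in\Theta_0$. As $n\to\infty$, the last term of \eqref{eq:split} increases to the divergence between the laws of the infinite samples. Consider the event that the empirical distribution converges to the law of $(X,Y)$ under some $\theta^*\in\Theta_0$. Its probability is $1$ under $P_\mu^\infty$ and $\varphi(\mathcal A)$ under $P_\varphi^\infty$. By \eqref{eq:dp},
\begin{equation}\label{eq:lim}
\lim_{n\to\infty}\KL(P_\mu^n\|P_\varphi^n)\ge-\log\varphi(\mathcal A)-\log2 .
\end{equation}

It remains to bound $\varphi(\mathcal A)$. We use the lemmas with $r=r_0$. Take $s=s(\nu_H)$ for equal widths, and $s=s(\nu_\infty)$ in general. These points lie in a compact subset of $\mathcal S$. Choose a smooth point $x$ of rank $r_0$, a small open ball $B\subset\Omega$ around it, and a matrix $V$ on whose range the Jacobian is injective. If $\Theta_0$ is small, every network in $\Theta_0$ is affine on $B$ and satisfies $[\nabla V]^s\ge c$.

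Let $\mathcal F$ be the event that no hyperplane of layer $2$ meets $B$. By independence of the units, $\varphi(\mathcal F)\le e^{-cH_2}$. By Lemma \ref{lem:kink}, $\mathcal A\subset\mathcal F$ up to a null set. Markov's inequality and Lemma \ref{lem:jac} give
\[
\varphi(\mathcal A)\le C\,\EE_\varphi[Z_2(s)\one_{\mathcal F}]\prod_{k=3}^{N-1}M_{H_k}(s).
\]
Fix $p>1$ so close to $1$ that the points $ps$ also lie in a compact subset of $\mathcal S$. By H\"older's inequality and \eqref{eq:exp},
\[
\EE_\varphi[Z_2(s)\one_{\mathcal F}]\le M_{H_2}(ps)^{1/p}\varphi(\mathcal F)^{1-1/p}\le Ce^{-cH_2}.
\]
By Lemma \ref{lem:moment}, the product over $k$ is at most $Ce^{-\Psi'}$. Combining these bounds with \eqref{eq:split}, \eqref{eq:mi} and \eqref{eq:lim} proves (2).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Choose $\ell$ with $H_\ell^*=r$. Then \eqref{eq:cond} holds, $\tau=(N-2)/H$ and $\Psi\le N\psi_r(H)+C$. Part (1) follows from Theorems \ref{thm:main}(1) and \ref{thm:lower}(2), since a supremum over $\Theta_0$ is at least the average. Both $\psi_r(H)$ and $\omega(H)$ lie between $c/H$ and $C/H$. So part (2) follows from \eqref{eq:gen} and Theorems \ref{thm:main}(1) and \ref{thm:lower}(1). In part (3) we have $r=1$, and these two bounds have the same leading term $5N/(8H)$.
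\end{proof}

\noindent{\bf Examples.} Suppose that $\Omega$ is nonempty. The hypothesis $d=2\lambda$, $r_0=r$ can be met in every architecture with $N^*=3$. Write $f=\sum_ia_i\sigma(l_i(x))+b$, with vectors $a_i\ne0$ and affine functions $l_i$. Choose distinct hyperplanes $l_i=0$ that meet $\Omega$, with all $l_i$ positive at one point of $\Omega$. For generic such weights, the Jacobian at that point has rank $r$. If a variation of the parameter vanishes at all smooth points, comparing the two sides of hyperplane $i$ gives $\dot a_il_i+a_i\dot l_i=0$. Thus it is a rescaling of each unit, and $\dot b=0$. Hence $d=2\lambda$.

For deeper networks, Grillo and Mont\'ufar \cite[Theorem 4.11]{GM} proved the following. If the input and hidden widths are at least two, the maximal functional dimension over parameters and finite input sets is the number of parameters minus the number of hidden units. An affine change of the input moves the finite set into a ball in $\Omega$, and a small perturbation makes the function nonconstant there. This gives examples of every depth with scalar output.

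\section{Discussion}

We comment on the scope of the bounds, on the mechanism behind them, and on unrealizable data.

\subsection{Scope of the Bounds}

The rate $\psi_r$ belongs to the Gaussian prior of Section 3.1, and other priors may have other rates. For this prior, Corollary \ref{cor}(1) shows that the best constant satisfies $C_{N,H}/N\to\psi_r(H)$ at each fixed width. So the constant in \eqref{eq:NW} cannot be made independent of the depth, although the coefficient of $\log n$ is.

Three questions remain. The lower bound of order $H$ is proved as $n\to\infty$ and on average over a ball of data-generating networks, so it does not describe the regime $H\gg n$. For $r\ge2$ and finite $n$, the depth terms in Theorems \ref{thm:main} and \ref{thm:lower}(1) agree only up to a factor depending on $r$. Finally, we do not claim that the terms $\sqrt\tau$ and $\Delta_n$ are optimal.

\subsection{Homogeneity of the ReLU Function}

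In \cite{NW}, a redundant layer is made linear by fixing the signs of its weights. Lemma \ref{lem:channel} uses homogeneity instead. A ReLU layer without biases is linear on each ray, whatever its weights, and with high probability it is linear on a thin cone. The total cost of linearity is then $O(H)$ at any depth. The remaining cost is that of preventing the collapse of $r$ independent directions, which is $\psi_r(H)$ for each layer.

By \eqref{eq:kappa}, $\kappa_r\sim r^3/24$. A very deep Gaussian prior thus strongly favors functions that pass through a narrow layer. This is a Bayesian counterpart of the bias toward low rank that Jacot \cite{Jacot} found for deep networks with weight decay.

\subsection{Unrealizable Cases}

Theorem \ref{thm:main}(2) makes no assumption on the outputs. It holds for every small architecture that satisfies \eqref{eq:cond}, while the learning machine and its prior stay the same. On every sample, one large network therefore has a free energy no greater than that of any fixed small network with a uniform prior, up to $O(H+\tau)$. The proof compares only the functions computed by the networks, so it also applies to other likelihoods, such as those used in classification.

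\section{Conclusion}

We bounded the Bayesian free energy of a deep ReLU network explicitly in the sample size, the depth and the widths. For the standard Gaussian prior and bounded inputs, the worst-case cost of overparametrization is of order $H+N/H$, and the cost of one redundant layer is exactly $\psi_r(H)$ in the limit of large depth. A machine of width $H=o(n)$ learns a nonconstant smaller network precisely when its depth is $o(nH)$, even if it has far more parameters than samples.

\end{document}
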